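# Odd-cycle theory for the smoothed spectral asymmetry of Erdős–Rényi graphs with fixed mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $i_C$ be the empirical spectral distribution function of an Erdős–Rényi graph with $N$ vertices and fixed mean degree $c>0$. The replica-symmetric generating functional assigns no fluctuations to projections of $i_C$ on even test functions, such as its cosine coefficients. We ask how these projections fluctuate. For every even, compactly supported $\phi$ of class $C^4$, we prove that $X_\phi=N\int\phi\,(i_C-\frac12)$ converges in law, with all exponential moments and without further centering or rescaling. The limit is infinitely divisible and is generated by a Poisson process of odd cycles decorated with random trees. For $\phi\ne0$ it is non-Gaussian, and $-\ln\mathbb P(X_\phi\ge k)$ has order $k\ln k$ throughout $1\ll k\ll N$. For $k$ below a small power of $N$, we identify the constant through an extremal problem on unicyclic graphs. For cosine coefficients with a sharp window we prove a weaker statement: small macroscopic deviations have speed $N\ln N$.

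*Introduction.—* Smooth linear statistics of a dense Wigner matrix have fluctuations of order one. This rigidity is lost when the matrix is diluted to a bounded mean number of entries per row. The fluctuations then become Gaussian on the scale $\sqrt N$ [1–3], and large deviations occur at speed $N$ [4,5].

Guzmán-González and Pérez Castillo [6] recently encoded both regimes in a replica-symmetric functional $F[\mu]$ for the empirical spectral distribution function $i_C$. They introduce the sine and cosine coefficients of $i_C$ and compute the rate function of a sine coefficient. The cosine coefficients behave differently. The cavity recursion of Ref. [6] preserves the relation $\Delta(-x)=-\Delta(x)^*$, which makes every phase in the replica action odd in $x$. The even part of the source $\mu$ therefore enters only through the deterministic term $\frac12\int\mu$. What, then, is the law of the projection of $i_C$ on an even function? Such projections measure the asymmetry between the positive and negative halves of the spectrum.

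The central limit theorems [1–3] degenerate in this sector and give only fluctuations $o(\sqrt N)$. The speed-$N$ theory of Bordenave and Caputo [5] assigns infinite cost to local limits that are not trees. Traces of fixed odd powers of the adjacency matrix reduce to counts of decorated short cycles. That reduction does not extend directly to smooth functions when $c>1$, because the number of cycles grows exponentially with their length. Polynomials also have heavier tails. Chakraborty, van der Hofstad and den Hollander [7] showed that $k\gg\ln^3N$ triangles have a logarithmic cost of order only $k^{2/3}\ln N$, whereas covering $k$ vertices by triangles costs order $k\ln k$.

The closest limit theorem known to us concerns regular graphs, where Dumitriu, Johnson, Pal and Paquette [8] obtained infinitely divisible limits for analytic test functions. Expansions in $1/N$ for smooth functions in that setting are due to Chen, Garza-Vargas, Tropp and van Handel [9]. On a regular graph, however, the local tree does not fluctuate. Sums over loops also appear in replica calculations of finite-size corrections [10,11].

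Here we treat the Erdős–Rényi ensemble at every $c>0$. We first prove a bound on the generating functional that is uniform in $N$. We then identify its limit and derive the tail estimates. The technical steps are proved in the Supplemental Material.

*Model definitions.—* Let $C$ be the adjacency matrix of the graph on $N\ge2c$ vertices whose edges are present independently with probability $p=c/N$. Brackets $\langle\cdot\rangle$ denote its average, and we identify graphs with their adjacency matrices. For a real symmetric matrix $H$, let $i_H(x)$ be the fraction of its eigenvalues below $x$. For real integrable $\mu$, set

$$X_\mu(H)=(\dim H)\int dx\,\mu(x)\left[i_H(x)-\tfrac12\right],\qquad X_\mu=X_\mu(C).\tag{1}$$

The functional of Ref. [6] is then

$$F[\mu]=\frac12\int\mu-\frac1N\ln\langle e^{-X_\mu}\rangle .\tag{2}$$

The letter $\phi$ always denotes an even source. In that case $X_\phi(H)=-\operatorname{Tr}\Phi(H)$, where $\Phi(t)=\int_0^t\phi$ is odd. Hence $X_\phi$ is additive over components, changes sign under $H\to-H$, and vanishes on bipartite graphs.

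For $z$ with $\eta=\operatorname{Im}z>0$, let $P_z(x)=\pi^{-1}\operatorname{Im}(x-z)^{-1}$. Our space of sources $\mathcal S$ consists of the functions $\mu=\int P_z\,\sigma(dz)$, with $\sigma$ a real measure on the upper half-plane, for which

$$\|\mu\|=\inf_\sigma\int(1+1/\eta)^3\,|\sigma|(dz)<\infty .\tag{3}$$

The infimum runs over all representations of $\mu$, and $\|\mu\|_1\le\|\mu\|$. Section S1 shows that $\mathcal S$ contains $C_c^4$, the compactly supported functions of class $C^4$.

*Bounding the cumulant-generating functional.—* The even part of the source changes $NF$ only at order one, apart from the deterministic term in Eq. (2). This remains true in the presence of any other source in $\mathcal S$, however strong.

**Result 1.** There is an absolute constant $B$ such that, for all $c>0$, $N\ge2c$, $\nu\in\mathcal S$ and even $\phi\in\mathcal S$,

$$\left|\ln\langle e^{X_{\nu+\phi}}\rangle-\ln\langle e^{X_\nu}\rangle\right|\le B(1+c)^2\,\|\phi\|\,e^{B(\|\nu\|+\|\phi\|)} .\tag{4}$$

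The proof uses three matrices that describe the insertion of one edge. For $u\ne v$, put $E_{uv}=e_ue_v^{T}+e_ve_u^{T}$ and

$$D^\mu_{uv}(H)=X_\mu(H+E_{uv})-X_\mu(H),\qquad J^\mu_{uv}(H)=X_\mu(H+E_{uv})-X_\mu(H-E_{uv}),$$

with $J^\mu_{uu}=0$. Let $K^\mu_{uv}(H)$ be the change in $X_\mu(H\oplus H)$ when a unit edge joins $u$ in the first copy to $v$ in the second.

For a rectangular matrix $K$, let $\|K\|_\otimes$ be the infimum of $\sum_j\|f_j\|_\infty\|f_j'\|_\infty$ over complex decompositions $K_{uv}=\sum_jf_j(u)f_j'(v)$. This norm, familiar from the theory of Schur multipliers [12], satisfies

$$\|K\circ K'\|_\otimes\le\|K\|_\otimes\|K'\|_\otimes,\qquad\|K\circ J\|_{\rm op}\le\|K\|_\otimes\|J\|_{\rm op},\tag{5}$$

where $\circ$ is the entrywise product. The following deterministic lemma is proved in Sec. S1.

**Lemma.** There is an absolute constant $B_0\ge1$ such that, for every $\mu\in\mathcal S$ and every real symmetric $H$ of any size:

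1. $|D_{uv}|\le\|\mu\|_1$ and $|K_{uv}|\le\|\mu\|_1$.
2. $\|J\|_{\rm op}\le B_0\|\mu\|$ and $\|K\|_\otimes\le B_0\|\mu\|$.
3. $\sum_{v\ne u}(D_{uv}-K_{uv})^2\le(B_0\|\mu\|)^2$ for every $u$.
4. For each $\varepsilon>0$ there is $Q=Q(\mu,\varepsilon)$ such that, for every index set $I$ and every $\beta\ge0$,
$$\big\|(e^{\beta K_{uv}})_{u,v\in I}\big\|_\otimes\le Q\,e^{\beta(\max_{I\times I}K+\varepsilon)} .$$

*Proof of Result 1.* Let $\langle\cdot\rangle_\nu$ be the average reweighted by $e^{X_\nu(C)}$. Obtain $H_t$ from $C$ by giving each edge the sign $-1$, independently with probability $t$. The function $f(t)=\langle X_\phi(H_t)\rangle_\nu$, averaged also over the signs, satisfies $f(1)=-f(0)$. Differentiating the sign probabilities gives

$$-f'(t)=\sum_{u<v}\big\langle C_{uv}\,J^\phi_{uv}(H_t^{uv})\big\rangle_\nu ,$$

where $H_t^{uv}$ is $H_t$ with the edge $uv$ removed.

We now re-express each term using the graph without that edge, as in the Stein–Chen method [13]. Inserting an absent edge $uv$ multiplies the reweighted probability by $\frac{p}{1-p}e^{D^\nu_{uv}(C)}$. This gives the exact identity

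$$\langle X_\phi\rangle_\nu=\frac{c}{4(N-c)}\int_0^1dt\,\big\langle\Sigma_t([N],[N])\big\rangle_\nu ,\tag{6}$$

where

$$\Sigma_t(I,I')=\sum_{u\in I,\;v\in I',\;u\ne v}(1-C_{uv})\,J^\phi_{uv}(H_t)\,e^{D^\nu_{uv}(C)} .$$

Write $D=D^\nu(C)$ and $K=K^\nu(C)$, and split

$$(1-C_{uv})e^{D_{uv}}=e^{K_{uv}}-C_{uv}e^{K_{uv}}+(1-C_{uv})(e^{D_{uv}}-e^{K_{uv}}).$$

Let $\omega$ be an upper bound for $K_{uv}$ on $I\times I'$ and for $D_{uv}$ on its distinct nonadjacent pairs. Let $\bar d$ be the average degree of $C$. We estimate the first term by Eq. (5). For the other two, we apply Cauchy–Schwarz along each row of $J$, whose Euclidean norm is at most $\|J\|_{\rm op}$. Parts 2 and 3 of the Lemma give

$$\frac{|\Sigma_t(I,I')|}{N}\le B_0\|\phi\|\sqrt{\frac{|I|}N}\left[\big\|(e^{K_{uv}})_{I\times I'}\big\|_\otimes+\Big(\sqrt{\bar d}+B_0\|\nu\|\Big)e^{\omega}\right].\tag{7}$$

The first term in the bracket is at most $e^{B_0\|\nu\|}$, by the exponential series and Eq. (5). We may always take $\omega=\|\nu\|_1$.

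Since $|X_\nu|\le N\|\nu\|_1/2$, the reweighted law has density at most $e^{N\|\nu\|_1}$. Also $\langle e^{N\bar d/2}\rangle\le e^{cN}$. Jensen's inequality therefore gives

$$\langle\bar d\rangle_\nu\le2(c+\|\nu\|_1).\tag{8}$$

Equations (6)–(8) imply $|\langle X_\phi\rangle_\nu|\le B(1+c)^2\|\phi\|e^{B\|\nu\|}$ for some absolute $B\ge B_0$. Replacing $\nu$ by $\nu+\beta\phi$ and integrating over $0\le\beta\le1$ proves Eq. (4). ∎

*Computing the limiting functional.—* Consider a graph $U$ consisting of a cycle of odd length $\ell$ with a tree $T_j$ rooted at its $j$th vertex. Let $\Delta_j(z)$ be the root entry of $(T_j-z)^{-1}$, and set $h_j=-1/\Delta_j$. Define

$$M(z)=\operatorname{Tr}\prod_{j=1}^{\ell}\begin{pmatrix}h_j(z)&-1\\1&0\end{pmatrix},\qquad\xi_\phi(U)=\lim_{\eta\to0^+}\int\frac{dx}{2\pi}\,\phi(x)\arg\frac{M(x+i\eta)+2}{M(x+i\eta)-2}.\tag{9}$$

All arguments are principal values. Section S2 shows that this limit exists, that $|\xi_\phi|\le\|\phi\|_1/2$, and that $\xi_\phi(U)=X_\phi(U)$ for finite $U$.

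Let $U_\ell$ be the $\ell$-cycle decorated with independent Galton–Watson trees of Poisson$(c)$ offspring. Up to complex conjugation, its $\Delta_j$ are the cavity fields of Ref. [6] at zero source. Let $\mathcal D$ be the space of even finite linear combinations of the $P_z$ with $\operatorname{Im}z>c$.

**Result 2.** Fix $c>0$ and an even $\phi\in\mathcal S$. Then $X_\phi$ converges in law, and for every real $\beta$,

$$\lim_{N\to\infty}\ln\langle e^{\beta X_\phi}\rangle=\beta\kappa(\phi)+\sum_{\ell=3,5,7,\dots}\frac{c^\ell}{2\ell}\,\mathbb E\left[e^{\beta\xi_\phi(U_\ell)}-1-\beta\xi_\phi(U_\ell)\right]<\infty .\tag{10}$$

The limiting mean $\kappa$ is the unique continuous linear functional on the even part of $\mathcal S$ that equals $\sum_{\ell=3,5,\dots}\frac{c^\ell}{2\ell}\mathbb E\,\xi_\phi(U_\ell)$ on $\mathcal D$.

In particular, for $j\ge2$ the $j$th cumulant of $X_\phi$ tends to $\sum_{\ell=3,5,\dots}\frac{c^\ell}{2\ell}\mathbb E\,\xi_\phi(U_\ell)^j$. The limit has no Gaussian component.

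*Rate functions for even projections.—* Let $\xi_\phi^*$ be the supremum of $X_\phi(U)$ over all finite connected graphs $U$ with exactly one cycle. It does not depend on $c$.

**Result 3.** Fix $c>0$ and an even $\phi\in C_c^4$, $\phi\ne0$. Then $0<\xi^*_\phi\le\|\phi\|_1/2$. If $k\to\infty$ and $k=o(N)$, then

$$\frac{1-o(1)}{\|\phi\|_1}\le-\frac{\ln\mathbb P(X_\phi\ge k)}{k\ln k}\le\frac{1+o(1)}{\xi^*_\phi}.\tag{11}$$

Moreover, there is $\gamma=\gamma(\phi)>0$ such that, if $k\to\infty$ and $k\le N^\gamma$, then

$$\ln\mathbb P(X_\phi\ge k)=-(1+o(1))\,\frac{k\ln k}{\xi_\phi^*}.\tag{12}$$

Lower tails follow on replacing $\phi$ by $-\phi$. Every finite decorated odd cycle has positive weight in Eq. (10). Hence $\xi_\phi^*>0$ also shows that the limit law has positive second and fourth cumulants, so it is non-Gaussian.

The cosine modes of Ref. [6] jump at the ends of the window, so Results 1–3 do not apply to them directly. We can nevertheless determine the speed of their macroscopic deviations.

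**Result 4.** Fix $c,a>0$ and an integer $n\ge1$, and let $g_C=\int_{-a}^a dx\,\cos(n\pi x/a)\,i_C(x)$. There are constants $A,y_0>0$, depending only on $n$ and $a$, such that for fixed $0<y<y_0$ and either sign,

$$\frac{\pi y}{4a}-o(1)\le-\frac{\ln\mathbb P(\pm g_C\ge y)}{N\ln N}\le Ay+o(1).\tag{13}$$

The cost of a small deviation of a cosine coefficient is thus bounded above and below by multiples of $|y|N\ln N$. This contrasts with the parabolic minimum at speed $N$ predicted for the sine coefficient in Ref. [6].

*Concluding remarks.—* For smooth even sources, the replica prediction for $F$ is correct up to an error $O(1/N)$, and Eq. (10) gives that correction. It carries all the fluctuations of the smoothed spectral asymmetry. The cancellation between long cycles is captured by the operator-norm bound on $J$, which requires no information about localization or the density of states.

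Some questions remain open. We do not expect four derivatives to be necessary, but we have not proved order-one fluctuations for a sharp window. The constants in Eq. (13), and in Eq. (11) for $k>N^\gamma$, are not matched. In those ranges, graphs with several interacting cycles may compete with unicyclic ones.

---

# Supplemental Material

The four sections below contain:

1. The inclusion $C_c^4\subset\mathcal S$ and the proof of the Lemma.
2. The properties of $\xi_\phi$ and the proof of Result 2.
3. The upper bounds on the probabilities in Results 3 and 4.
4. The positivity of $\xi^*_\phi$ and the corresponding lower bounds.

## S1. Using the resolvent to control the insertion of an edge

### A. Smooth sources

Let $q$ be smooth and compactly supported on $[0,\infty)$, with $q(\eta)=\eta^3/6$ near zero. Four integrations by parts give

$$\int_0^\infty e^{-\eta|t|}\,[t^4q(\eta)-q''''(\eta)]\,d\eta=1 .$$

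Taking Fourier transforms, we see that $\mu\in C_c^4$ is represented by

$$\sigma=[q(\eta)\mu''''(x)-q''''(\eta)\mu(x)]\,dx\,d\eta,\qquad z=x+i\eta .$$

Since $q''''$ vanishes near zero, the integral in Eq. (3) is finite.

### B. Edge insertions as phases

The matrix $E_{uv}$ has one positive and one negative eigenvalue. By interlacing, adding any real multiple of it changes the eigenvalue counting function by at most one. This proves part 1 of the Lemma.

Fix $z$ and write $G=(H-z)^{-1}$, $g_u=G_{uu}$ and $L=1+1/\eta$. Let $\mathcal W_\eta$ be the set of complex symmetric $2\times2$ matrices with $\operatorname{Im}W\ge\eta W^*W$. It is compact, convex and invariant under $W_{12}\to-W_{12}$. By the Ward identity $\operatorname{Im}G=\eta G^*G$, it contains every principal $2\times2$ block of $G$.

The function

$$\theta(W)=\arg\left[(1+W_{12})^2-W_{11}W_{22}\right]$$

is continuous on $\mathcal W_\eta$, because the bracket avoids $(-\infty,0]$. To see this, note that the bracket equals $-\det(W+E_{12})$. If $\operatorname{Im}W$ is positive definite, both eigenvalues of $W+E_{12}$ lie in the upper half-plane, so their product avoids $[0,\infty)$. Otherwise $W$ annihilates a nonzero real vector. Then $W=w\,\psi\psi^T$, with $\psi$ real and with $w=0$ or $\operatorname{Im}w>0$, and the bracket is either $1$ or nonreal.

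For $-1\le t\le1$, put

$$\theta_t=\arg\left[(1+tG_{uv})^2-g_ug_v\right].$$

This is continuous in $t$ by the convexity of $\mathcal W_\eta$. For $t=\pm1$, the bracket equals $\det(H\pm E_{uv}-z)/\det(H-z)$.

Since $\int_\lambda^\infty P_z=-\pi^{-1}\arg(\lambda-z)$, the increment $X_{P_z}(H\pm E_{uv})-X_{P_z}(H)$ equals $-\theta_{\pm1}/\pi$ modulo $2$. The change in the counting function is bounded by one and has bounded support, so the increment lies in $(-1,1)$. The equality is therefore exact. Applying it also to $H\oplus H$ and integrating over $z$, we obtain

$$D_{uv}=-\frac1\pi\int\theta_1\,d\sigma,\qquad K_{uv}=-\frac1\pi\int\theta_0\,d\sigma,\qquad J_{uv}=-\frac1\pi\int(\theta_1-\theta_{-1})\,d\sigma .\tag{S1}$$

### C. Separating the two endpoints

Set

$$\tau=\sqrt{1+\eta^2}-\eta,\qquad b_u=\frac1{1-i\tau g_u},\qquad s_u=\frac{g_u-i\tau}{1-i\tau g_u}.$$

We have $1/L\le|b_u|\le1$ and $(1+\tau^2)/(1-\tau^2)\le L$. Since $2\eta\tau=1-\tau^2$, the inequality $\operatorname{Im}g_u\ge\eta|g_u|^2$ is equivalent to $|s_u|\le\tau$. Direct multiplication gives

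$$1-s_us_v=(1+\tau^2)\,b_ub_v\,(1-g_ug_v).$$

Consequently,

$$\frac1{1-g_ug_v}=(1+\tau^2)\,b_ub_v\sum_{j\ge0}(s_us_v)^j,\tag{S2}$$

$$\theta_0=-\arg b_u-\arg b_v-\operatorname{Im}\sum_{j\ge1}\frac{(s_us_v)^j}j .\tag{S3}$$

The branch in Eq. (S3) is fixed by continuity from $g_u=g_v=0$. As matrices in $(u,v)$, these two expressions have $\|\cdot\|_\otimes$ norms at most $L$ and $\pi+\ln L$, respectively. Equation (S1) now gives the bound on $K$ in part 2.

Define $r_{uv}=L|b_uG_{uv}|$. The Ward identity and the bound $|b_u|^{-2}\ge4\tau\operatorname{Im}g_u$ give

$$\sum_vr_{uv}^2=L^2|b_u|^2\,\frac{\operatorname{Im}g_u}\eta\le\frac{L^2}{4\tau\eta}\le L^3 .\tag{S4}$$

Both $|G_{uv}|$ and $|G_{uv}/(1-g_ug_v)|$ are at most $r_{uv}$. With absolute implied constants, we claim that

$$\theta_{\pm1}-\theta_0=O(r_{uv}),\qquad\theta_{\pm1}-\theta_0=\pm2\operatorname{Im}\frac{G_{uv}}{1-g_ug_v}+O(r_{uv}^2).\tag{S5}$$

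If $r_{uv}\le1/4$, continuity in $t$ gives

$$\theta_t-\theta_0=\arg\left[1+\frac{2tG_{uv}+t^2G_{uv}^2}{1-g_ug_v}\right],$$

and we expand the logarithm. If $r_{uv}>1/4$, both estimates follow from $|\theta_{\pm1}-\theta_0|\le2\pi$.

The first estimate in Eq. (S5), together with Eq. (S4) and Minkowski's inequality, proves part 3.

For $J$ we use the second estimate. By Eqs. (5) and (S2), the matrix with entries $G_{uv}/(1-g_ug_v)$ has operator norm at most $L/\eta\le L^2$. Taking entrywise imaginary parts does not increase this bound, and deleting the diagonal at most doubles it. The remainder is a symmetric matrix with absolute row sums $O(L^3)$, and hence has operator norm $O(L^3)$. Integration against $|\sigma|$ completes part 2.

For part 4, note that all the functions $z\mapsto g_u(z)$, for all $H$, belong to one compact metric space. This is the space of holomorphic functions satisfying $\operatorname{Im}g\ge\eta|g|^2$, with locally uniform convergence. Cover it by finitely many sets of diameter at most $\delta$, and partition $I$ accordingly into classes $I_i$ with representatives $u_i$.

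Each one-vertex factor in Eq. (S3) is uniformly continuous on this space. We apply the identity

$$f(u)f'(v)-f(u_i)f'(u_j)=[f(u)-f(u_i)]f'(v)+f(u_i)[f'(v)-f'(u_j)]$$

to each term of the expansion. By dominated convergence, we can choose $\delta=\delta(\mu,\varepsilon)$ so that $\|K-K_{u_iu_j}\|_\otimes\le\varepsilon$ on every block $I_i\times I_j$. On that block, the entrywise exponential $e^{\beta K}$ has norm at most $e^{\beta(K_{u_iu_j}+\varepsilon)}$. Summing over the boundedly many blocks proves part 4. ∎

## S2. Computing the limit law

### A. The contribution of one cycle

Let the $h_j$ be any holomorphic functions with positive imaginary part. Then $M-2\cos\vartheta$ is the determinant of $\operatorname{diag}(h_j)$ minus the Hermitian adjacency matrix of the cycle with total flux $\vartheta$. That matrix has positive definite imaginary part, so it is invertible. Hence $M\notin[-2,2]$.

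The argument in Eq. (9) is therefore a harmonic function bounded by $\pi$. It has bounded boundary values, so $\xi_\phi$ exists and $|\xi_\phi|\le\|\phi\|_1/2$. Since the $P_z$ span a dense subspace of $L^1$, the quantity $\xi_\phi$ is continuous under pointwise convergence of the $h_j$.

For finite $U$, let $U^-$ be obtained by reversing the sign of one cycle edge. As the cycle is odd, $U^-$ is conjugate to $-U$ by a diagonal sign matrix. Eliminating the trees by Schur complements gives

$$\frac{\det(z-U)}{\det(z-U^-)}=\frac{M-2}{M+2}.$$

The argument of Sec. S1 B then yields

$$2\xi_\phi(U)=X_\phi(U)-X_\phi(U^-)=2X_\phi(U).$$

In particular, $0\le\xi_\phi^*\le\|\phi\|_1/2$, since graphs whose only cycle is even contribute zero.

### B. Sources in $\mathcal D$

Let $\phi\in\mathcal D$, and let $\eta_0>c$ be the smallest imaginary part occurring in its representation. Suppose that $H$ is a signed adjacency matrix. Iterate the identity $G_{uv}=-G_{uu}\sum_wH_{uw}G^{(u)}_{wv}$, where $G^{(u)}$ is the resolvent with $u$ removed. This bounds $|G_{uv}|$ by a sum over self-avoiding paths from $u$ to $v$, with a factor $\eta_0^{-1}$ for each vertex.

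By Eqs. (S1) and (S5), reversing the sign of an edge $e$ therefore changes $X_\phi$ by at most

$$A_\phi\sum_{\text{cycles }\Gamma\ni e}\eta_0^{-|\Gamma|},\tag{S6}$$

where $A_\phi$ depends only on $\phi$. Truncating the trees and passing to the limit also gives $|\xi_\phi(U_\ell)|\le A_\phi\eta_0^{-\ell}$.

Fix $R$, and call a cycle short if its length is at most $R$. We use two standard facts.

* The numbers of short cycles of each length $\ell$ converge to independent Poisson variables with means $c^\ell/2\ell$ [14]. Their neighborhoods of any fixed radius are disjoint with probability tending to one. By the usual branching-process exploration, they converge to those of independent copies of $U_\ell$.
* The adjacency operator of a Poisson Galton–Watson tree is almost surely essentially self-adjoint. Local convergence to an essentially self-adjoint limit implies convergence of resolvent entries [15]. This applies to the decorated cycles, with or without one cycle edge, since they are bounded perturbations of direct sums of trees.

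On the event that the short cycles are disjoint, obtain $C'$ from $C$ by reversing one edge on each short odd cycle. Perform these reversals one at a time and apply Eq. (S1). The two facts show that $X_\phi(C)-X_\phi(C')$ converges in law to twice the sum of $\xi_\phi$ over the limiting short odd cycles.

The matrices $C'$ and $-C$ have the same sign product around every short cycle. After conjugation by a diagonal sign matrix, they therefore agree on all edges of short cycles. We reverse the remaining discrepancies one by one. Equation (S6) bounds the resulting difference $|X_\phi(C')+X_\phi(C)|$ by a random variable of mean at most

$$A_\phi\sum_{\ell>R}\ell\,\frac{c^\ell}{2\ell}\,\eta_0^{-\ell}.$$

This tends to zero as $R\to\infty$, uniformly in $N$.

Let $\mathcal P$ be the Poisson process with intensity $\Pi=\sum_{\ell=3,5,\dots}\frac{c^\ell}{2\ell}\operatorname{Law}(U_\ell)$. We have shown that, for $\phi\in\mathcal D$, the variable $X_\phi$ converges in law to

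$$Y_\phi=\kappa(\phi)+\int\xi_\phi\,d(\mathcal P-\Pi),\qquad\kappa(\phi)=\int\xi_\phi\,d\Pi .\tag{S7}$$

### C. General sources

The space $\mathcal D$ is dense in the even part of $\mathcal S$. Indeed, restricting $\sigma$ to $\{\eta>\delta\}$ approximates any source by one of the form $P_{i\delta}*f$ with $f\in L^1$. Moreover,

$$\|P_{i\delta}*f\|\le(1+1/\delta)^3\|f\|_1 .$$

The Fourier transform of $P_{ic}$ has no zeros. By Wiener's theorem, we can approximate $f$ in $L^1$ by finite combinations of its translates. Convolving with $P_{i\delta}$ and symmetrizing proves the density.

Apply Result 1 with $\nu=0$ to the sources $\pm\phi/\|\phi\|$. It gives $\sup_N\langle X_\phi^2\rangle\le A_c\|\phi\|^2$, where $A_c$ depends only on $c$. By Fatou's lemma, for $\phi\in\mathcal D$,

$$\kappa(\phi)^2+\int\xi_\phi^2\,d\Pi=\mathbb E\,Y_\phi^2\le A_c\|\phi\|^2 .$$

Hence $\kappa$ and the map $\phi\mapsto\xi_\phi\in L^2(\Pi)$ extend continuously to all even sources in $\mathcal S$. The second extension agrees with Eq. (9), because $|\xi_\phi|\le\|\phi\|/2$ pointwise.

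If $\phi_j\in\mathcal D$ and $\phi_j\to\phi$, then $X_{\phi_j}\to X_\phi$ in $L^2$, uniformly in $N$, and $Y_{\phi_j}\to Y_\phi$ in $L^2$. Thus $X_\phi$ converges in law to $Y_\phi$.

Finally, Result 1 bounds $\langle e^{2\beta X_\phi}\rangle$ uniformly in $N$, so the Laplace transforms converge. The Laplace transform of the compensated Poisson integral in Eq. (S7) gives Eq. (10). ∎

## S3. Bounding the tails from above

Throughout this section, $\phi\in\mathcal S$ is even and nonzero, and $c$ is fixed. Convexity of $\beta\mapsto\ln\langle e^{\beta X_\phi}\rangle$ and Markov's inequality give, for $\beta\ge0$,

$$\ln\mathbb P(X_\phi\ge k)\le-\beta\left(k-\langle X_\phi\rangle_{\beta\phi}\right).\tag{S8}$$

### A. A bound valid at every scale

Take $\nu=\beta\phi$ in Eqs. (6)–(8), and use parts 1 and 4 of the Lemma. As $\beta\to\infty$, uniformly in $N$,

$$\langle X_\phi\rangle_{\beta\phi}\le e^{\beta(\|\phi\|_1+o(1))}.$$

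For $\beta=\ln k/(\|\phi\|_1+\varepsilon)$, the right side is $o(k)$. Equation (S8) then proves the left inequality in Eq. (11). This argument does not require $k=o(N)$.

Now let $\phi_0$ be the windowed cosine of Result 4, so that $g_C=X_{\phi_0}/N$ and $\|\phi_0\|_1=4a/\pi$. Choose an even $\phi\in C_c^4$ with $\|\phi-\phi_0\|_1\le\varepsilon$. Then $|X_\phi-X_{\phi_0}|\le\varepsilon N/2$. Applying the bound just proved to $\pm\phi$ at $k=(y-\varepsilon)N$, and letting $\varepsilon\to0$, gives the left inequality in Eq. (13).

### B. The exact constant

We claim that, as $\beta\to\infty$ and uniformly over $N\ge e^{20B\beta\|\phi\|}$,

$$\langle X_\phi\rangle_{\beta\phi}\le e^{\beta(\xi_\phi^*+o(1))}.\tag{S9}$$

Put $R=\lceil\beta^{2/3}\rceil$. Call a vertex good if its ball of radius $3R+1$ induces a tree and every vertex of that ball has degree at most $\beta$ in $C$. Let $\mathcal G$ be the set of good vertices and $\mathcal B$ its complement.

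*Good pairs.* For $u,v\in\mathcal G$, let $T$ be the graph induced on the union of their balls of radius $R$. If their distance is at most $2R+1$, then $T$ lies in the ball of radius $3R+1$ around $u$. Otherwise the two balls are disjoint and no edge joins them. In both cases $T$ is a forest, so $\|T\|_{\rm op}\le2\sqrt\beta$.

Let $V$ be the adjacency matrix of the edges leaving $T$. Then $\|V\|_{\rm op}\le\beta$, and $V\mathsf p(T)e_u=V\mathsf p(T)e_v=0$ for every polynomial $\mathsf p$ of degree less than $R$. By the resolvent identity, the entries of $(C-z)^{-1}$ and $(T-z)^{-1}$ on $\{u,v\}$ differ by at most

$$\frac\beta\eta\,\inf_{\deg\mathsf p<R}\ \sup_{|\lambda|\le2\sqrt\beta}\left|\frac1{\lambda-z}-\mathsf p(\lambda)\right| .$$

For fixed $z$, Chebyshev approximation makes this exponentially small in $R/\sqrt\beta\ge\beta^{1/6}$.

Since $\theta$ is uniformly continuous on $\mathcal W_\eta$, Eq. (S1) and dominated convergence give

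$$D^\phi_{uv}(C)=D^\phi_{uv}(T)+o(1),\qquad K^\phi_{uv}(C)=K^\phi_{uv}(T)+o(1),$$

uniformly over graphs and good pairs.

Joining two forests by an edge produces a forest, so $K^\phi_{uv}(T)=0$. For distinct nonadjacent $u,v$, the graph $T+E_{uv}$ has at most one cycle, so $D^\phi_{uv}(T)\le\xi_\phi^*$. Equations (7) and (8), with part 4 of the Lemma, now give

$$N^{-1}\big\langle|\Sigma_t(\mathcal G,\mathcal G)|\big\rangle_{\beta\phi}\le e^{\beta(\xi^*_\phi+o(1))}.\tag{S10}$$

*The number of bad vertices.* If $u\in\mathcal B$, then a path of length $O(R)$ from $u$ either ends at a vertex of degree greater than $\beta$ or can be closed into a cycle by one further edge. A union bound gives, for large $\beta$,

$$\frac{\langle|\mathcal B|\rangle}N\le e^{O(R)}\left(\frac{c^{\lfloor\beta\rfloor}}{\lfloor\beta\rfloor!}+\frac1N\right)\le e^{-\frac12\beta\ln\beta}+N^{-1/2}.$$

Suppose that changing one edge alters the status of $u$. In the graph where $u$ is good, it is joined to an endpoint of that edge by a path of length at most $3R+1$ whose degrees are at most $\beta$. Hence $|\mathcal B|$ changes by at most $L_0=O(\beta^{3R+1})=N^{o(1)}$.

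The edge-exposure martingale of $|\mathcal B|$ thus has increments bounded by $L_0$ and total conditional variance at most $v_0=cNL_0^2/2$. Freedman's inequality [16] bounds the probability of an upward deviation $w$ by $\exp[-w^2/(2v_0+2L_0w/3)]$. Therefore the event

$$\mathcal E=\{|\mathcal B|>\langle|\mathcal B|\rangle+N^{3/4}\}$$

has probability at most $\exp(-N^{1/2-o(1)})$.

By Cauchy–Schwarz and Result 1, its reweighted probability is at most

$$\mathbb P(\mathcal E)^{1/2}\,\frac{\langle e^{2\beta X_\phi}\rangle^{1/2}}{\langle e^{\beta X_\phi}\rangle}\le\exp\left(-N^{1/2-o(1)}+O(N^{1/10}\ln N)\right).$$

It follows that, for large $\beta$,

$$N^{-1}\langle|\mathcal B|\rangle_{\beta\phi}\le e^{-\frac12\beta\ln\beta}+2N^{-1/4}\le3e^{-5B\beta\|\phi\|}.\tag{S11}$$

*Completing the estimate.* By the symmetry of the summand,

$$\Sigma_t([N],[N])=\Sigma_t(\mathcal G,\mathcal G)+\Sigma_t(\mathcal B,[N])+\Sigma_t(\mathcal B,\mathcal G).$$

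Equations (7), (8) and (S11), with Cauchy–Schwarz, bound the reweighted means of the last two terms by

$$N\,O(\beta)\,e^{B\beta\|\phi\|-\frac52B\beta\|\phi\|}=o(N).$$

Together with Eqs. (6) and (S10), this proves Eq. (S9).

Under the assumptions of Result 3, we show below that $\xi^*_\phi>0$. Set

$$\gamma=\frac{\xi_\phi^*}{20B\|\phi\|},\qquad\beta=\frac{\ln k}{\xi^*_\phi+\varepsilon}.$$

If $k\le N^\gamma$, Eq. (S9) applies and gives $\langle X_\phi\rangle_{\beta\phi}=o(k)$. Equation (S8) then proves the upper bound in Eq. (12).

## S4. Constructing asymmetric spectra

### A. Unicyclic graphs of either sign

Let $\phi$ be even, bounded and compactly supported. Suppose that it is continuous and nonzero at some $x_1>0$. This covers the sources of both Results 3 and 4. We show that $X_\phi$ takes both signs on finite unicyclic graphs. The construction uses trees as reactance networks, in the spirit of Foster's theorem [17] and of Salez's construction of tree eigenvalues [18].

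For a finite rooted tree, $h(z)=z+S(z)$, where $S$ is the sum of the root resolvent entries of its branches. Let $\mathcal T$ be the closure of these functions $S$ under locally uniform convergence. It contains $0$ and is closed under addition and under $S\mapsto-1/(z+S)$. For nonzero $S\in\mathcal T$ and $\alpha>0$, it therefore contains

$$\lim_{j\to\infty}\frac{-\lfloor\alpha j\rfloor}{z+jS}=-\frac\alpha S .$$

Starting from $-1/z$, we obtain all $\alpha z$, and then all $-\alpha/z$. Thus every function

$$h_j(z)=\lambda\,(z-x_j^2/z),\qquad\lambda\ge1,\quad x_j\ge0,$$

is a limit of functions arising from finite trees. By the continuity established in Sec. S2 A, it suffices to obtain both signs of $\xi_\phi$ from a triangle with such $h_1,h_2,h_3$.

For a triangle, $M=h_1h_2h_3-h_1-h_2-h_3$ is a real rational function. At almost every real $x$, the argument in Eq. (9) has boundary value $0$ if $|M(x)|>2$ and $-\pi\operatorname{sgn}M'(x)$ if $|M(x)|<2$.

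Choose $x_3$ to the right of the support of $\phi$, and let $x_2\in\{0,x_3\}$. As $\lambda\to\infty$,

$$\lambda^{-3}M(x)\longrightarrow\rho(x)=\prod_{j=1}^3(x-x_j^2/x).$$

Both $M$ and $\rho$ have a pole at zero of the same order. After multiplication by the corresponding power of $x$, the convergence is uniform near zero and the limit is nonzero there.

For large $\lambda$, the set $\{|M|<2\}$ therefore meets the support of $\phi$ only in two intervals shrinking to $\pm x_1$. Each has length asymptotic to $4/(\lambda^3|\rho'(x_1)|)$. Since $\rho'$ is even,

$$\xi_\phi\sim-\frac{4\,\phi(x_1)}{\lambda^3\rho'(x_1)},\qquad\rho'(x_1)=\frac{2(x_1^2-x_2^2)(x_1^2-x_3^2)}{x_1^2}.$$

The choices $x_2=0$ and $x_2=x_3$ give opposite signs. Hence $\xi^*_\phi>0$ and $\xi^*_{-\phi}>0$.

### B. Planting components

Fix a connected unicyclic graph $U$ with $b$ vertices, and thus $b$ edges, such that $X_\phi(U)>0$. Put $m=\lceil(1+\varepsilon)k/X_\phi(U)\rceil$, and suppose that $k\to\infty$ and $mb\le N/2$.

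Choose an unordered family of $m$ disjoint sets of $b$ vertices. There are at least $(N/2)^{mb}/(m!\,b!^m)$ such families. The probability that every set in a given family spans a component isomorphic to $U$ is at least

$$p^{mb}(1-p)^{mbN}\ge p^{mb}e^{-2cmb}.$$

Conditionally on this event, the remaining vertices carry an Erdős–Rényi graph of mean degree at most $c$. With probability tending to one, that graph has two properties.

* It has at most $m$ components isomorphic to $U$, because their expected number is at most $c^b$.
* Its value of $|X_\phi|$ is at most $\varepsilon k$. For $\phi\in C_c^4$ this follows from Result 1. For the windowed cosine, with $k=yN$, it follows from Result 1 and the $L^1$ approximation in Sec. S3 A.

Every graph obtained in this way has $X_\phi\ge k$, and it arises from at most $\binom{2m}m\le4^m$ families. Hence, for large $N$,

$$\mathbb P(X_\phi\ge k)\ge\frac12\,4^{-m}\,\frac{(c/2)^{mb}e^{-2cmb}}{m!\,b!^m}=e^{-m\ln m-O(m)}.\tag{S12}$$

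If $k=o(N)$, the condition $mb\le N/2$ holds eventually for every fixed $U$. Letting $\varepsilon\to0$ and $X_\phi(U)\to\xi_\phi^*$ proves the right inequality in Eq. (11) and completes the proof of Eq. (12).

For the windowed cosine, take $k=yN$ and fix one graph $U$ for each sign. The condition $mb\le N/2$ then holds for all sufficiently small $y$, and Eq. (S12) proves the right inequality in Eq. (13). ∎
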